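# Short Proofs for Teaching Learners with Restricted Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Balbach and Zeugmann's model of teaching, the learners move along the arcs of a graph of hypotheses, choosing among the neighbors with fewest errors. Two theorems are central to this model. Deciding whether a concept can be taught is NP-hard, and finite teaching, teaching in the limit, and teaching with feedback form a strict hierarchy.

Simpler proofs of both theorems are given. NP-hardness is obtained by a reduction from Vertex Cover in which the learner makes only three mind changes, and a single inequality replaces the original chain of variable gadgets. The hierarchy is witnessed by classes that contain nothing but singletons and the empty set.

## 1. Introduction

In the models of Shinohara and Miyano [7] and Goldman and Kearns [5], a teacher has to rule out every concept except the target. Over a finite instance space this is always possible. Doing it with few examples is a covering problem, and is NP-hard [7, 5, 1].

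Balbach and Zeugmann [2] let the learner move only to a neighbor of its current hypothesis (see also the survey [3]). They show that the power of a teacher then depends on whether it has to stop and on whether it sees the learner's hypotheses [2, Theorem 7]. They also show that the mere existence of a teacher is NP-hard to decide [2, Theorem 8]. Chen, Singla, Mac Aodha, Perona, and Yue [4] study a related model with local preferences and point to this hardness as a difference between the two models. We know of no proofs of the two theorems other than the original ones.

The original hardness proof starts from 3-SAT. Each clause becomes a dead end next to the initial hypothesis, and the teacher must exclude all dead ends before triggering the first mind change. The learner is then led through one gadget per variable, in which two auxiliary instances test that the teacher has not used both literals. Both directions of the proof follow the learner along this chain. The converse must also account for literals taught on the way.

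In this paper we keep the dead ends, the trigger, and the use of auxiliary instances for counting, all of which are due to [2]. Our observation is that no chain is needed. Excluding the dead ends is already a covering problem, as in [7, 5, 1], and a single mind change can test the size of the whole cover. This gives our main proof, in Section 4. Its only outside ingredient is the NP-hardness of Vertex Cover.

Section 3, which is independent of Section 4, treats the hierarchy. The original proof uses learners that invent strings and may delete them only under conditions on adjacent strings. We use two explicit graphs instead, one of which has six vertices.

## 2. Preliminaries

We recall the model of [2]. Let $\mathcal C$ be a class of subsets, called *concepts*, of an instance space $X$. Let $R$ be a set of *hypotheses* representing the concepts of $\mathcal C$, possibly with repetitions. We fix an initial hypothesis $h_0\in R$ and a relation $\nu\subseteq R\times R$, and write $r\to s$ for $(r,s)\in\nu$. Keeping a hypothesis is always admissible, so we put $Nb(r)=\{r\}\cup\{s\mid r\to s\}$.

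An *example* $(x,b)\in X\times\{0,1\}$ is *consistent* with a concept $c$, and with the hypotheses representing $c$, iff $x\in c\Leftrightarrow b=1$. At any moment, $err(r)$ denotes the number of distinct examples received so far that are inconsistent with $r$.

DEFINITION 1. *A* $\nu$-learner *maps finite sequences of examples to hypotheses as follows. It starts with $h_0$. If a new example is consistent with its current hypothesis $h$, it keeps $h$. Otherwise it chooses a hypothesis that minimizes $err$ over $Nb(h)$, the new example being counted.*

A teacher knows the target concept and presents one example per round, labeled according to the target. *With feedback*, it sees the learner's hypotheses. *Without feedback*, it presents a fixed sequence.

DEFINITION 2. *A concept $c$ is*

(a) finitely teachable without feedback *iff some finite sequence leaves every $\nu$-learner with a hypothesis for $c$,*

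(b) teachable in the limit without feedback *iff some infinite sequence makes every $\nu$-learner converge to a hypothesis for $c$,*

(c) teachable with feedback *iff some teacher with feedback makes every $\nu$-learner converge to a hypothesis for $c$.*

The sets $TFIN$, $TLIM$, and $TFB$ consist of all $(\mathcal C,R,\nu,h_0)$ such that every $c\in\mathcal C$ satisfies (a), (b), and (c), respectively. No learner ever leaves a correct hypothesis, so a successful finite sequence may be continued arbitrarily. Moreover, feedback may be ignored. Hence for every concept

$$\text{(a)}\ \Rightarrow\ \text{(b)}\ \Rightarrow\ \text{(c)}. \tag{1}$$

All our negative results use one kind of $\nu$-learner. For $P\subseteq R$, the *lazy learner preferring $P$* keeps its hypothesis $h$ whenever $h$ minimizes $err$ over $Nb(h)$. When it has to move, it takes a minimizer from $P$ if there is one. Remaining ties are broken by a fixed order on $R$.

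The discussion in [2] also asks that every mind change strictly decrease the error. Our proofs are valid with or without this requirement, since lazy learners obey it and our teachers succeed with all learners of Definition 1.

The target will mostly be $\emptyset$. Then all examples are negative, and to *show* $x$ means to present $(x,0)$. If $S$ is the set of instances shown so far, a hypothesis for $c$ has exactly $\mathrm{card}(S\cap c)$ errors.

## 3. Comparison of the Teaching Models

We name hypotheses by the concepts they represent and mark a second representation by a prime. Throughout this section, $h_0=\{0\}$.

The first separation uses the singletons together with the empty set, a standard example of a class with large teaching dimension (cf. [5]). Let $X=\mathbb N$ and let $(R,\nu)$ consist of the paths

$$\{0\}\to\{n\}\to\emptyset\qquad(n\ge1).$$

FACT 1. *This class is teachable in the limit without feedback, but not finitely without feedback.*

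*Proof.* The target $\{0\}$ needs no example, and $\{n\}$ is taught by $(n,1)$. For the target $\emptyset$, show $0,1,2,\dots$. The first example moves each learner to some $\{n\}$ with $n\geq 1$. It stays there until $n$ is shown, and then moves to $\emptyset$.

A finite sequence for $\emptyset$ omits some $n\ge1$, so $\{n\}$ never has an error. The lazy learner preferring this hypothesis therefore ends in $\{0\}$ or in $\{n\}$. ∎

For the second separation we use two branches that require conflicting sequences of examples. This idea also underlies the decision list example in [2, Fact 12]. Let $X=\{0,1,2\}$ and let $(R,\nu)$ consist of the paths

$$\{0\}\to\{1\}\to\{2\}'\to\emptyset\qquad\text{and}\qquad\{0\}\to\{2\}\to\{1\}'\to\emptyset .$$

FACT 2. *This class is teachable with feedback, but not in the limit without feedback.*

*Proof.* The singletons are taught as before. For the target $\emptyset$, show $0$ and observe whether the learner moves to $\{1\}$ or to $\{2\}$. Continue with $1,2$ in the first case and with $2,1$ in the second. Each of these two examples contradicts the current hypothesis while its only successor has no error. Thus the learner reaches $\emptyset$.

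Now fix any sequence for $\emptyset$. By symmetry we may assume that every occurrence of $2$ is preceded by an occurrence of $1$. Then in every round

$$err(\{2\})\le err(\{1\})=err(\{1\}').$$

Hence the lazy learner preferring $\{2\}$ can leave $\{0\}$ only for $\{2\}$, and it never leaves $\{2\}$. ∎

Together with (1), the two facts prove the hierarchy theorem.

THEOREM 3 ([2, Theorem 7]). $TFIN\subsetneq TLIM\subsetneq TFB$.

The witnesses in [2] use the class $\mathcal C_{fin}$ of all finite languages over an alphabet $\Sigma$. Theorem 3 does not require this, but the feature is easily recovered.

FACT 4. *Both separations can be witnessed with $\mathcal C=\mathcal C_{fin}$.*

*Proof.* Identify $\Sigma^*$ with $\mathbb N$. To either graph add a new hypothesis $[F]$ for each finite $F\ne\emptyset$. Add arcs from every hypothesis for such an $F$, old or new, to $[F\cup\{x\}]$ for all $x\notin F$. If $0\notin F$, also add $[F\cup\{0\}]\to[F]$.

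To teach $c\neq\emptyset$, present its elements as positive examples. After the first one, say $x$, the hypothesis represents $\{x\}$ or $\{0,x\}$. Each further example $y$ outside the current concept $F$ leaves $[F\cup\{y\}]$ as the only neighbor without errors. So the learner arrives at a hypothesis for $c$ or for $c\cup\{0\}$. If $0\notin c$, a final example $(0,0)$ completes the teaching.

For the target $\emptyset$, a new successor of an old hypothesis $h$ represents a superset and thus has at least as many errors as $h$. Hence lazy learners never take a new arc. Under the successful teachers of Facts 1 and 2 no learner does, because whenever $h$ is contradicted it has an old successor without errors. Both proofs therefore remain valid. ∎

## 4. Finding Teachers

We now turn to the main theorem. As in [2], the input is a 0-1-matrix with one row per hypothesis, listing the concept represented and the outgoing arcs. The first row is the initial hypothesis.

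We reduce from `VERTEX COVER`: given a graph $G=(V,E)$ and a number $k$, decide whether some set of at most $k$ vertices meets every edge. This problem is NP-complete (Karp [6]). Edges are regarded as two-element subsets of $V$.

```
   {w} ────> Y ────> V ────> ∅
    │
    └──────> e     (one dead end for each edge e ∈ E)
```

Figure 1: The hypothesis graph for Theorem 5, where $\mathrm{card}(Y)=k+1$. Avoiding the dead ends requires a vertex cover. Getting from $Y$ to $V$ requires this cover to be smaller than $Y$.

THEOREM 5 ([2, Theorem 8]). *For each of the three notions of Definition 2, it is NP-hard to decide the following.*

Instance: *A matrix describing $\mathcal C,R,\nu$, and the characteristic vector of a concept $c^*$.*

Question: *Is $c^*$ teachable to $\nu$-learners?*

*Proof.* Let $G=(V,E)$ and $k$ be given. Discarding trivial instances, we assume $\mathrm{card}(V)\ge3$ and $0\le k<\mathrm{card}(V)$. Let $X$ be the disjoint union of $V$, a set $Y$ of $k+1$ elements, and $\{w\}$. The concepts are $\{w\}$, $Y$, $V$, $\emptyset$, and the edges of $G$, each with one representation. The arcs are

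$$\{w\}\to Y\to V\to\emptyset\qquad\text{and}\qquad\{w\}\to e\quad(e\in E),$$

as in Fig. 1. Put $h_0=\{w\}$ and $c^*=\emptyset$. The matrix can be written down in polynomial time. By (1), the following two implications prove the theorem for all three notions.

*If $G$ has a vertex cover $U$ with $\mathrm{card}(U)\le k$, then $c^*$ is finitely teachable without feedback.* The teacher proceeds in four steps.

1. Show the elements of $U$. They do not contradict $\{w\}$, so no learner moves.
2. Show $w$. Now $\{w\}$ and all edges have an error, whereas $Y$ has none. Every learner moves to $Y$.
3. Show the elements of $Y$. After the last one, $err(Y)=k+1>\mathrm{card}(U)=err(V)$, so every learner has moved to $V$ by then. One that moved earlier is still there, since $Y\cap V=\emptyset$.
4. Show any $v\in V\setminus U$. This contradicts $V$, and every learner moves to $\emptyset$.

*If $c^*$ is teachable with feedback, then $G$ has a vertex cover of size at most $k$.* Run a successful teacher with the lazy learner preferring the edges. To reach $\emptyset$, this learner must move from $\{w\}$ to $Y$ and later from $Y$ to $V$. Let $S_1\subseteq S_2$ be the sets of instances that have been shown when these two moves are made, and let $U=S_1\cap V$.

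The set $U$ meets every edge. Otherwise some edge would have had no error at the first move, and the learner would have chosen an edge instead of $Y$. Since the learner is lazy, its second move strictly decreases the error. Therefore

$$\mathrm{card}(U)\ \le\ \mathrm{card}(S_2\cap V)\ <\ \mathrm{card}(S_2\cap Y)\ \le\ k+1 .$$

Thus $U$ is a vertex cover of size at most $k$. ∎

## 5. Conclusion and Further Research

The hardness of teachability comes from two opposing demands. The teacher must give enough examples to exclude all dead ends, but few enough that a later, incorrect hypothesis remains reachable. Since the learners count errors, one mind change enforces each demand.

The proof also gives slightly more than Theorem 5 states. The problem remains NP-hard if every concept has a single representation, only the initial hypothesis has more than one successor, and the graph is acyclic with no path of more than three arcs. In the reduction of [2], the path to the target has $n+2$ arcs for a formula with $n$ variables.

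Our reduction uses arcs that cannot be reversed. It would be interesting to know whether an equally short argument exists for symmetric relations $\nu$.

## References

[1] M. Anthony, G. Brightwell, D. Cohen, and J. Shawe-Taylor. On exact specification by examples. In *Proc. 5th Annual ACM Workshop on Computational Learning Theory*, pages 311–318. ACM Press, 1992.

[2] F. J. Balbach and T. Zeugmann. Teaching learners that can only perform restricted mind changes. Technical Report TCS-TR-A-05-5, Hokkaido University, 2005. Conference version: Teaching learners with restricted mind changes. In *Proc. ALT 2005*, vol. 3734 of *Lecture Notes in Artificial Intelligence*, pages 474–489. Springer, 2005. Statement numbers refer to the report.

[3] F. J. Balbach and T. Zeugmann. Recent developments in algorithmic teaching. In *Proc. LATA 2009*, vol. 5457 of *Lecture Notes in Computer Science*, pages 1–18. Springer, 2009.

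[4] Y. Chen, A. Singla, O. Mac Aodha, P. Perona, and Y. Yue. Understanding the role of adaptivity in machine teaching: The case of version space learners. In *Advances in Neural Information Processing Systems 31*, 2018. arXiv:1802.05190.

[5] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *J. of Comput. Syst. Sci.*, 50(1):20–31, 1995.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[7] A. Shinohara and S. Miyano. Teachability in computational learning. *New Generation Computing*, 8(4):337–348, 1991.
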